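\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bAf}{\mathbf{A}_{\mathrm f}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\intV}{\mathrm{int}\mathbf{V}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\IN}{\mathrm{IN}}
\newcommand{\OUT}{\mathrm{OUT}}
\newcommand{\ARCS}{\mathrm{ARCS}}
\newcommand{\SDOM}{\mathrm{SDOM}}
\newcommand{\out}{\mathrm{out}}
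\newcommand{\into}{\mathrm{in}}

\title{A Short Proof of Structural Routability for\\ Well-Posed $n$-Pairs Information Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coding at the nodes of a network with several source-sink pairs can outperform routing. A theorem of Nair identifies a class of directed, errorless, possibly cyclic topologies, called \emph{downward dominated}, on which it cannot: if independent sources can be delivered within given capacities, then a feasible multicommodity flow exists. This paper gives a short proof. The flow is built greedily, and the only information-theoretic input is one cut inequality, obtained by comparing two realisations of the signals. The converse, for stationary sources, follows by time-sharing and needs no spare capacity. Feedback loops are required to be well-posed, which is how Nair explains his causality assumption. On acyclic networks this is equivalent to the formula in his definition. On cyclic networks the formula is weaker, and a 3-pairs example shows that the theorem is false if the formula alone is assumed.
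\end{abstract}

\section{Introduction}
\label{sec:intro}

An \emph{$n$-pairs} network has to deliver $n$ independent signals, each from its own source to its own sink, over shared channels of limited capacity. If the nodes only forward data, then the task is a multicommodity flow problem. If they may also combine data, then more can be achieved \cite{ACLY}, and in directed networks the gain can be very large \cite{AHJKL}. A gain has recently been reported for undirected networks as well \cite{ZLL}.

It is therefore useful to recognise the topologies on which coding never helps. Directed cycles are an early example \cite{HKL,KS}, and a class of acyclic examples is described in \cite{MM}. Nair \cite{Nair} introduced a structural condition called \emph{downward dominance}, which applies to cyclic and acyclic networks alike. His main theorem states that, under this condition, every achievable combination of sources and capacities admits a feasible multicommodity flow.

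The proof in \cite{Nair} routes the pairs one at a time by maximum flows. To sustain the induction it carries an invariant, \emph{entropic feasibility}, which bounds the flow on every member of a nested family of arc-sets by a conditional entropy rate. It also rests on an informational dominance theorem, adapted from Harvey, Kleinberg and Lehman \cite{HKL}, whose proof is omitted there.

The proof given here (Thm.~\ref{thm:main}) keeps Nair's pair-by-pair routing but needs no entropic invariant. However the earlier pairs have been routed, the load they put on a relevant cut is at most the sum of their rates. A single inequality (Lemma~\ref{lem:cut}) says that the cut has room for those rates and for the next one. This inequality follows from the fact that the arcs on which two realisations agree form a closed set (Lemma~\ref{lem:agree}), which is proved in full. A small slack in the capacities removes the case analysis for exhausted arcs. In the converse, for stationary sources, time-sharing replaces Huffman coding, and the strict capacity inequalities of \cite{Nair} are no longer needed. Beyond elementary properties of entropy, only flow decomposition and the max-flow min-cut theorem are quoted.

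One point about the statement has to be made at the outset. In \cite{Nair} the causality assumption is explained as well-posedness of every subsystem, but the displayed formula records only a consequence of this. The two coincide on acyclic networks. On cyclic networks the formula alone admits self-sustaining instantaneous loops, and with these the theorem is \emph{false} (Prop.~\ref{prop:counter}). The theorem is accordingly proved for well-posed solutions. No restriction is added to the topology, the sources or the capacities.

Several of the ideas are borrowed. Lemma~\ref{lem:agree} is a form of the soundness half of \cite[Thm.~10]{HKL}, and its splicing step is the cut-and-paste argument of communication complexity \cite{KN}. Lemma~\ref{lem:cut} is an edge-cut bound of a familiar type \cite{HK,KS,KATW}; the point here is that the induction needs nothing else. Related difficulties with loops are known for network codes \cite{BK}, and for $d$-separation in discrete feedback models \cite{PD,Neal}, where the remedy is also unique solvability \cite{FM}.

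\subsection{Notation and Basic Terminology}

The conventions of \cite{Nair} are mostly retained.
\begin{itemize}
\item $[i:j]$ stands for $\{i,\ldots,j\}$. For a process $F$ indexed by $t=0,1,\ldots$, write $F(s:t)=(F(s),\ldots,F(t))$. A set used as a subscript denotes the corresponding tuple.
\item $\HH$ is entropy in bits. The rates $\HH_\infty[F]$ and $\HH^\infty[F]$ are the lower and upper limits of $\HH[F(0:t)]/(t+1)$ as $t\to\infty$.
\item A \emph{path} is directed, repeats no vertex, and may consist of a single vertex. An \emph{undirected path} may also traverse arcs backwards. A path \emph{passes through} an arc-set if it contains an arc of that set.
\item For a vertex set $\bU$, the sets $\IN(\bU)$ and $\OUT(\bU)$ consist of the arcs entering and leaving $\bU$, and $\ARCS(\bU)$ consists of all arcs with tails in $\bU$.
\end{itemize}

\section{Problem Formulation}
\label{sec:form}

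Let $(\bV,\bA)$ be a finite simple digraph with $2n$ distinct terminals: sources $\sigma_1,\ldots,\sigma_n$ and sinks $\tau_1,\ldots,\tau_n$. The only arc at $\sigma_i$ is an outgoing arc $\out(\sigma_i)$, and the only arc at $\tau_i$ is an incoming arc $\into(\tau_i)$. The non-terminal vertices form the set $\intV$. A path from $\sigma_i$ to $\tau_i$ is an \emph{$i$-path}, and at least one is assumed to exist for each $i$.

The arcs in a set $\bAf\subseteq\bA$ have capacities $c_\alpha\in(0,\infty)$. All other arcs, including the source arcs, have infinite capacity. The digraph, the set $\bAf$ and the ordered list of pairs make up the \emph{structure} $\Sigma$.

Each arc $\alpha$ carries a discrete-valued random process $S_\alpha$. The source signals $X_1,\ldots,X_n$ are mutually independent, with rates
\[
d_i:=\HH_\infty[X_i]\in(0,\infty).
\]
(Finiteness is implicit in \cite{Nair}, where $d_i$ is the value of a real flow.) The signal on $\into(\tau_i)$ is written $Y_i$.

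\begin{definition}[Well-Posedness]
\label{def:wp}
The signal vector $S=(S_\alpha)_{\alpha\in\bA}$ is \emph{well-posed} if there are maps $g_\nu$, $\nu\in\intV$, with the following properties.
\begin{enumerate}
\item With probability one, $S$ satisfies the \emph{vertex equations}
\begin{equation}
S_{\OUT(\nu)}(t)=g_\nu\bigl(t,S_{\IN(\nu)}(0:t)\bigr),\qquad \nu\in\intV,\ t\ge0.
\label{eq:vertex}
\end{equation}
\item Let $\bU\subseteq\intV$ and $T\ge0$, and fix $S_{\IN(\bU)}(0:T)$ at any value of positive probability. Then the vertex equations with $\nu\in\bU$ and $t\le T$ have only one solution for the signals on $\ARCS(\bU)$.
\end{enumerate}
\end{definition}

\noindent\textbf{Remarks:} This spells out the remark following \cite[Def.~2.1]{Nair}, where \emph{setwise causality} is described as the well-posedness of feedback theory, imposed on every collection of nodes. The formula displayed in that definition is the consequence
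\begin{equation}
S_{\ARCS(\bU)}(t)=g_\bU\bigl(t,S_{\IN(\bU)}(0:t)\bigr)\quad\text{for some map }g_\bU,\qquad \bU\subseteq\intV,\ t\ge0.
\label{eq:setwise}
\end{equation}
On an acyclic digraph, \eqref{eq:setwise} is equivalent to well-posedness: singletons give \eqref{eq:vertex}, and these equations can be solved one vertex at a time. For the same reason, a code on any digraph is well-posed if its symbols can be computed one after another from data already received.

\begin{definition}[Achievability]
\label{def:ach}
A \emph{solution} of $(\Sigma,X,c)$ is a well-posed $S$ such that, for some block length $m\ge1$,
\begin{align}
S_{\out(\sigma_i)}&=X_i, && i\in[1:n],\label{eq:source}\\
Y_i(km-1)&=X_i\bigl((k-1)m:km-1\bigr), && i\in[1:n],\ k\ge1,\label{eq:decode}\\
\HH^\infty[S_\alpha]&\le c_\alpha, && \alpha\in\bAf.\label{eq:cap}
\end{align}
If a solution exists, then $(\Sigma,X,c)$ is \emph{achievable}.
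\end{definition}

An \emph{$(X,c)$-feasible multicommodity flow} consists of a nonnegative flow of value $d_i$ from $\sigma_i$ to $\tau_i$ for each $i$, with total at most $c_\alpha$ on every $\alpha\in\bAf$. Each flow is a sum of path flows and cycle flows \cite{FF}, and the cycle flows can be discarded. So such a multicommodity flow exists if and only if there are path weights $u_\pi\ge0$ with
\begin{equation}
\sum_{i\text{-paths }\pi}u_\pi=d_i\quad(i\in[1:n]),\qquad\qquad
\sum_{\pi\ni\alpha}u_\pi\le c_\alpha\quad(\alpha\in\bAf),
\label{eq:flow}
\end{equation}
where the second sum runs over the paths of all pairs.

\section{Preliminary Notions}
\label{sec:prelim}

The next two definitions come from \cite{HKL}, in the form used in \cite{Nair}.

\begin{definition}[Indirect $i$-Walks]
An \emph{indirect $i$-walk} is a chain of paths
\[
\sigma_i=\rho_1\longrightarrow\nu_1\longleftarrow\rho_2\longrightarrow\nu_2\longleftarrow\cdots\longleftarrow\rho_p\longrightarrow\nu_p=\tau_i,\qquad p\ge1,
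\]
in which each arrow is a path, each $\rho_l$ is a source, and each $\nu_l$ can reach $\tau_i$. It passes through an arc-set if one of its paths does.
\end{definition}

\begin{definition}[Structural Dominance]
An arc-set $\bC$ is \emph{closed} if the following hold for all $i$ and $\alpha$.
\begin{itemize}
\item[(C1)] $\out(\sigma_i)\in\bC$ if and only if $\into(\tau_i)\in\bC$.
\item[(C2)] If every path from a source to the tail of $\alpha$ passes through $\bC$, then $\alpha\in\bC$.
\item[(C3)] If every indirect $i$-walk passes through $\bC$, then $\out(\sigma_i)\in\bC$.
\end{itemize}
The smallest closed set containing $\bB$ is denoted $\SDOM(\bB)$.
\end{definition}

\noindent\textbf{Remark:} Conditions (C1) and (C2) alone give the implication
\begin{equation}
\text{every path from a source to $\tau_i$ passes through $\bB$}\ \Longrightarrow\ \out(\sigma_i)\in\SDOM(\bB).
\label{eq:block}
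\end{equation}

Now fix a solution $S$. No vertex equation reads a sink arc, so $Y_i(t)$ may be reset to $0$ at all times not mentioned in \eqref{eq:decode}. This preserves well-posedness and raises no entropy, and it is assumed from now on.

Fix also a horizon $T=km-1$. A \emph{run} is a value $s=(s_\alpha)_{\alpha\in\bA}$ that $S(0:T)$ takes with positive probability. Its components on $\out(\sigma_i)$ and $\into(\tau_i)$ are written $x_i$ and $y_i$. By \eqref{eq:decode} and the resetting, $x_i$ and $y_i$ determine each other.

\begin{lemma}[Agreement Sets Are Closed]
\label{lem:agree}
For any two runs $s,s'$ of a solution, the set $\bC=\{\alpha\in\bA:s_\alpha=s'_\alpha\}$ is closed.
\end{lemma}

\begin{proof}
Call the arcs outside $\bC$ \emph{active}. Condition (C1) holds because $x_i$ and $y_i$ determine each other.

For (C2), let $\bR$ consist of the sources and the vertices reachable from them along active arcs, and put $\bU=\intV\setminus\bR$. An arc of $\IN(\bU)$ leads out of $\bR$, so it is not active. By \eqref{eq:setwise}, no arc of $\ARCS(\bU)$ is active either. Hence every active arc has its tail in $\bR$, which is (C2).

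For (C3), suppose that $x_i\ne x_i'$. An indirect $i$-walk of active arcs has to be found. Let $\bN$ be the set of vertices that can reach $\tau_i$. Let $\bL$ be the set of those joined to $\sigma_i$ by an undirected path of active arcs within $\bN$. Splice the two runs by setting
\[
z_\alpha=\begin{cases}s_\alpha&\text{if the tail of $\alpha$ is in $\bL$},\\ s'_\alpha&\text{otherwise.}\end{cases}
\]
An arc with its head in $\bN$ also has its tail in $\bN$, and it is not active if exactly one of its ends is in $\bL$. So on all the arcs entering or leaving a vertex $\nu\in\bN$, the splice $z$ coincides with $s$ if $\nu\in\bL$, and with $s'$ if $\nu\notin\bL$. Thus $z$ satisfies the vertex equations on $\bN\cap\intV$, a set entered only by source arcs.

By independence, some run has the same source values as $z$. By well-posedness, this run coincides with $z$ on every arc with its tail in $\bN$. As $z_{\out(\sigma_i)}=x_i$, it follows that $z_{\into(\tau_i)}=y_i\ne y_i'$. Therefore $\tau_i\in\bL$.

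Let $\sigma_i=\nu_0,\nu_1,\ldots,\nu_p=\tau_i$ be an undirected path of active arcs within $\bN$. By (C2), some source $\rho_l$ reaches both $\nu_{l-1}$ and $\nu_l$ along active arcs, for each $l\in[1:p]$. Since no arc enters $\sigma_i$, necessarily $\rho_1=\sigma_i$. These paths form the required indirect $i$-walk.
\end{proof}

\section{Main Result}
\label{sec:main}

The structural hypothesis of \cite{Nair} is recalled first. Let $(\bV^i,\bA^i)$ be the union of all $i$-paths. An \emph{$i$-cut} is a set $\bU\subset\bV^i$ that contains $\sigma_i$ but not $\tau_i$. Given an $i$-cut, write
\[
\bO=\OUT(\bU)\cap\bA^i,\qquad \bJ=\{h\in[1:i]:\bO\cap\bA^h\ne\emptyset\},
\]
and, for $h\in\bJ$,
\[
\bO_{*h}=\bO\cup\{\out(\sigma_j): j>h\text{ or }j\notin\bJ\}.
\]
Every $i$-path passes through $\bO$, so $\bO\neq\emptyset$ and $i\in\bJ$. An $i$-path is called \emph{one-way} if it never re-enters $\bU$.

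\begin{definition}[Viable $i$-Cuts]
An $i$-cut $\bU$ is \emph{viable} if
\begin{itemize}
\item[(V1)] $\bO\subseteq\bAf$;
\item[(V2)] some $i$-path is one-way;
\item[(V3)] each arc of $\bO$ lies on a one-way $i$-path, or belongs to $\bA^j$ for some $j<i$;
\item[(V4)] each vertex of $\bU$ can be reached from $\sigma_i$ by an undirected path within $\bU$, all of whose backward arcs lie on one-way $i$-paths.
\end{itemize}
\end{definition}

\begin{definition}[Downward Dominance]
\label{def:dd}
The structure $\Sigma$ is \emph{downward dominated} if, for every $i\in[2:n]$ and every viable $i$-cut,
\begin{itemize}
\item[(D1)] no $j$-path with $j<i$ contains more than one arc of $\bO$;
\item[(D2)] $\out(\sigma_h)\in\SDOM(\bO_{*h})$ for every $h\in\bJ$.
\end{itemize}
\end{definition}

\noindent\textbf{Remarks:} This is \cite[Def.~4.4]{Nair}, with Defs.~4.1 and 4.2 of that paper substituted into it. Both conditions hold automatically for $i=1$: (D1) is empty, and (D2) follows from \eqref{eq:block}. They may therefore be used for all $i\in[1:n]$.

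\begin{theorem}[Structural Routability]
\label{thm:main}
Let the sources be independent, with finite positive entropy rates. Suppose that $\Sigma$ is downward dominated for some ordering of the pairs. If $(\Sigma,X,c)$ is achievable, that is, if it has a well-posed solution, then an $(X,c)$-feasible multicommodity flow exists.

Conversely, on any structure, if $X$ is stationary and an $(X,c)$-feasible multicommodity flow exists, then $(\Sigma,X,c)$ is achievable, with $m=1$.
\end{theorem}

\noindent\textbf{Remarks:} This is \cite[Thm.~4.1]{Nair}, with setwise causality understood as in Def.~\ref{def:wp}. The converse is slightly stronger than the original, which requires every capacity inequality to be strict. For stationary sources on a downward dominated structure, achievability and routability are thus exactly equivalent.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

The max-flow min-cut theorem \cite{FF} is used in the following standard form. Let $q$ be a maximum flow, of finite value, from $\sigma$ to $\tau$ in a finite digraph with capacities $r_\alpha\in(0,\infty]$. Let $\bU$ be the set of vertices reachable from $\sigma$ by undirected paths whose forward arcs have $q_\alpha<r_\alpha$ and whose backward arcs have $q_\alpha>0$. Then $\tau\notin\bU$, the arcs leaving $\bU$ have $q_\alpha=r_\alpha$, and the arcs entering $\bU$ have $q_\alpha=0$. The value of $q$ is the sum of $r_\alpha$ over the arcs leaving $\bU$.

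Entropy enters the necessity proof only through the next lemma.

\begin{lemma}[Cut Inequality]
\label{lem:cut}
If $\Sigma$ is downward dominated and $(\Sigma,X,c)$ is achievable, then every viable $i$-cut, $i\in[1:n]$, satisfies
\[
\sum_{h\in\bJ}d_h\le\sum_{\alpha\in\bO}c_\alpha .
\]
\end{lemma}

\begin{proof}
Fix a solution and a horizon $T=km-1$, and let $\bJ^{\mathrm c}=[1:n]\setminus\bJ$. Suppose that two runs agree on $\bO$ and on the sources in $\bJ^{\mathrm c}$, but not on all sources. Let $h$ be the largest index with $x_h\ne x_h'$. Then $h\in\bJ$, and the runs agree on $\bO_{*h}$. By Lemma~\ref{lem:agree} they agree on $\SDOM(\bO_{*h})$, which contains $\out(\sigma_h)$ by (D2). This is a contradiction.

Hence $X_\bJ(0:T)$ is a function of $S_\bO(0:T)$ and $X_{\bJ^{\mathrm c}}(0:T)$. By independence,
\[
\sum_{h\in\bJ}\HH[X_h(0:T)]
=\HH[X_\bJ(0:T)\mid X_{\bJ^{\mathrm c}}(0:T)]
\le\HH[S_\bO(0:T)]
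\le\sum_{\alpha\in\bO}\HH[S_\alpha(0:T)].
\]
Divide by $T+1$ and let $k\to\infty$. The lower limit on the left is at least $\sum_{h\in\bJ}d_h$. By (V1) and \eqref{eq:cap}, the upper limit on the right is at most $\sum_{\alpha\in\bO}c_\alpha$.
\end{proof}

\subsection{Necessity of Multicommodity Flows}

Fix $\eps>0$. The pairs are routed in order, keeping the load on each $\alpha\in\bAf$ strictly below $c_\alpha+\eps$. Suppose that, for each $j<i$, the $j$-paths have been given weights summing to $d_j$. Let $\ell_\alpha$ be the resulting load, and define the residual capacities
\[
r_\alpha=c_\alpha+\eps-\ell_\alpha>0\quad(\alpha\in\bAf),\qquad r_\alpha=\infty\quad(\alpha\notin\bAf).
\]

If some $i$-path avoids $\bAf$, give it weight $d_i$. Otherwise there is a maximum flow $q$ from $\sigma_i$ to $\tau_i$ in $(\bV^i,\bA^i)$ under the capacities $r$, and its value $v$ is finite. Take $q$ to be a sum of path flows, and let $\bU$ be the $i$-cut described at the start of this section.

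This cut is viable. The arcs of $\bO$ are saturated, which gives (V1). The arcs entering $\bU$ carry no flow, so every arc with $q_\alpha>0$ lies on a one-way $i$-path. This applies to the arcs of $\bO$, where $q_\alpha=r_\alpha>0$, and gives (V2) and (V3). It also applies to the backward arcs of the undirected paths that define $\bU$. These paths stay within $\bU$, which gives (V4).

For $j<i$, a $j$-path uses at most one arc of $\bO$ by (D1), and uses none unless $j\in\bJ$. Hence $\sum_{\alpha\in\bO}\ell_\alpha\le\sum_{j\in\bJ\setminus\{i\}}d_j$. Together with Lemma~\ref{lem:cut}, this yields
\[
v=\sum_{\alpha\in\bO}r_\alpha
>\sum_{\alpha\in\bO}c_\alpha-\sum_{\alpha\in\bO}\ell_\alpha
\ge\sum_{h\in\bJ}d_h-\sum_{j\in\bJ\setminus\{i\}}d_j=d_i .
\]
Scaling $q$ by $d_i/v<1$ routes pair $i$ and adds strictly less than $r_\alpha$ to each load. This completes the induction.

For every $\eps>0$ there are thus weights satisfying \eqref{eq:flow} with $c_\alpha+\eps$ in place of $c_\alpha$. They lie in a fixed compact set, and any limit point as $\eps\to0$ satisfies \eqref{eq:flow}. \qed

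\medskip
\noindent\textbf{Remark:} The second alternative in (V3) never arose. So (D1) and (D2) need only be assumed for viable cuts in which every arc of $\bO$ lies on a one-way $i$-path.

\subsection{Sufficiency of Multicommodity Flows}

Let $X$ be stationary and let $u$ satisfy \eqref{eq:flow}. Divide time into consecutive frames of lengths $1,2,3,\ldots$. For each $i$, split frame $k$ into consecutive intervals, one for each $i$-path $\pi$, with lengths within $1$ of $ku_\pi/d_i$. During the interval of $\pi$, copy each symbol $X_i(t)$ along $\pi$.

Thus $S_\alpha(t)$ is the list of those $X_i(t)$ whose current path contains $\alpha$. The schedule is deterministic, and each copy is determined by the preceding one on its path. So $S$ is well-posed, and \eqref{eq:source} and \eqref{eq:decode} hold with $m=1$.

By stationarity, any $l$ consecutive symbols of $X_i$ have entropy $ld_i+o(l)$. The symbols sent along $\pi$ in frame $k$ therefore have entropy $ku_\pi+o(k)$. By subadditivity and \eqref{eq:flow}, the signal on $\alpha\in\bAf$ during frame $k$ has entropy at most $kc_\alpha+o(k)$. If $t$ lies in frame $K$, then
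\[
\frac{\HH[S_\alpha(0:t)]}{t+1}\le\frac{c_\alpha K(K+1)/2+o(K^2)}{K(K-1)/2}\longrightarrow c_\alpha\qquad(K\to\infty),
\]
which proves \eqref{eq:cap}. \qed

\section{Examples}
\label{sec:ex}

Networks that are downward dominated are exhibited in \cite[Sect.~6]{Nair}. The examples below concern the role of well-posedness.

\subsection{A Network with an Ill-Posed Loop}

\begin{proposition}
\label{prop:counter}
There is a cyclic, downward dominated 3-pairs network with i.i.d.\ sources in which some $S$ satisfies \eqref{eq:setwise} and \eqref{eq:source}--\eqref{eq:cap}, but no $(X,c)$-feasible multicommodity flow exists.
\end{proposition}

\begin{proof}
The interior vertices are $\mu_1,\nu_1,\mu_2,\nu_2,\kappa,\lambda$. The arcs are those of the cycle $\mu_1\to\nu_1\to\mu_2\to\nu_2\to\mu_1$, together with
\begin{gather*}
\sigma_1\to\mu_1,\quad \sigma_2\to\mu_2,\quad \mu_2\to\tau_1,\quad \mu_1\to\tau_2,\\
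\sigma_3\to\kappa,\quad \kappa\to\mu_1,\quad \kappa\to\mu_2,\quad \nu_1\to\lambda,\quad \nu_2\to\lambda,\quad \lambda\to\tau_3 .
\end{gather*}
Only $\alpha_1=(\mu_1,\nu_1)$ and $\alpha_2=(\mu_2,\nu_2)$ have finite capacity, equal to $1$. The sources emit independent uniform bits. Every source-sink path uses $\alpha_1$ or $\alpha_2$, and the total demand is $3$, so no feasible flow exists.

\emph{Downward dominance.} There is one 1-path and one 2-path, and their only finite-capacity arcs are $\alpha_1$ and $\alpha_2$ respectively. So (D1) always holds.

A viable 2-cut has $\bO=\{\alpha_2\}$ and $\bJ=\{2\}$, and (D2) follows from \eqref{eq:block}. A viable 3-cut has $\bO=\{\alpha_1,\alpha_2\}$ and $\bJ=\{1,2,3\}$. For $h=1$ and $h=3$, (D2) again follows from \eqref{eq:block}. For $h=2$, delete $\bO_{*2}=\{\alpha_1,\alpha_2,\out(\sigma_3)\}$. Then $\sigma_2$ reaches only $\mu_2$ and $\tau_1$, and no other source reaches either of these. So every indirect 2-walk passes through $\bO_{*2}$, and (D2) follows from (C3).

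\emph{The signals.} Working modulo $2$ at each time, put
\[
Z_1=X_1+X_2+X_3,\qquad Z_2=X_1+X_2 .
\]
Send $Z_j$ on $\alpha_j$, and let $\kappa,\nu_1,\nu_2$ repeat their inputs. The outputs of the other vertices are also functions of their inputs:
\begin{align*}
\text{at }\mu_1:&\quad Z_1=Z_2+X_3,\qquad Y_2=Z_2+X_1=X_2;\\
\text{at }\mu_2:&\quad Z_2=Z_1+X_3,\qquad Y_1=Z_1+X_2+X_3=X_1;\\
\text{at }\lambda:&\quad Y_3=Z_1+Z_2=X_3 .
\end{align*}
Hence \eqref{eq:source}--\eqref{eq:cap} hold with $m=1$.

It remains to check \eqref{eq:setwise}. If $\bU$ omits a vertex of the cycle, then it induces an acyclic subgraph, and the vertex maps can be composed. If $\bU$ contains the whole cycle, then the arcs entering it carry $X_1$, $X_2$ and $X_3$, which determine every signal.
\end{proof}

These signals are not well-posed, since adding $1$ to both $Z_1$ and $Z_2$ gives a second solution of the loop equations. The informational dominance theorem \cite[Thm.~3.1]{Nair} fails for them too: $\bO_{*2}$ structurally dominates $\out(\sigma_2)$, yet $X_2$ is independent of $(Z_1,Z_2,X_3)$.

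\subsection{Networks for Which the Formula Suffices}

Well-posedness was used, beyond its consequence \eqref{eq:setwise}, only to prove (C3) in Lemma~\ref{lem:agree}. The necessity proof is therefore valid under \eqref{eq:setwise} alone whenever each instance of (D2) can be derived from (C1) and (C2). By \eqref{eq:block}, this covers the structures of \cite[Lemma~4.2]{Nair}, cyclic or not, since there every path from a source to $\tau_h$ passes through $\bO_{*h}$. As noted in Sect.~\ref{sec:form}, the formula also suffices on all acyclic structures.

\section{Conclusion}

For well-posed solutions, Nair's structural routability theorem reduces to one cut inequality and a greedy sequence of maximum flows. Its converse, for stationary sources, reduces to time-sharing. On cyclic networks, well-posedness cannot in general be weakened to the functional relation \eqref{eq:setwise}. The problem raised in \cite{Nair} of finding a tight structural condition for routability is not addressed here.

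\end{document}
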